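\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\qedsymbol}{\emph{Q.E.D.}}

\newtheorem{theorem}{Theorem}
\newtheorem{assertion}[theorem]{Assertion}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\textbf{How much stronger is the strong necessary condition\\ for the LTS estimate?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
Consider Least Trimmed Squares (LTS) regression with $p$ coefficients and $n$ observations, $k$ of which are trimmed. For fixed $p$ and $k$, we show that the largest possible number of local minima has order $n^{\min\{k,\lceil p/2\rceil\}}$. Our main result is that only $O(k^{6p+3}n)$ of them cannot be improved by swapping a retained observation with a trimmed one. This is linear in $n$ in every dimension, and there are data with $\Omega(k^{p-1}n)$ such minima. When $k$ is proportional to $n$, both numbers can exceed $n^p$ by an unbounded factor.

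\section{Introduction}

In linear regression we are given observations $(y_i,x_i)\in\R\times\R^p$, $i=1,\dots,n$, and we look for $\beta\in\R^p$ making the residuals $r_i(\beta)=y_i-x_i^T\beta$ small. A single bad observation can ruin the ordinary least squares (OLS) fit. Rousseeuw~\cite{R84} therefore proposed to minimize
\[
F(\beta)=\sum_{i=1}^h r_{(i)}^2(\beta),
\]
the sum of the $h$ smallest squared residuals. A global minimizer of $F$ is an \emph{LTS estimate}. We write $k=n-h$ for the number of trimmed observations.

\subsection{Algorithms and known counts}

The fast algorithms for LTS stop at an $h$-element subset of the data satisfying one of two necessary conditions, named by Hawkins and Olive~\cite{HO}. The \emph{weak} condition asks that the subset consist of the $h$ smallest squared residuals of its own OLS fit. The concentration steps of FAST-LTS~\cite{RVD} aim at this condition. The \emph{strong} condition asks that no swap of a retained and a trimmed observation decrease the residual sum of squares after refitting. It is the stopping rule of the Feasible Solution Algorithm~\cite{H94}, and it is more expensive to test.

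Klouda~\cite{Kl} identifies the weak condition with local minimality of $F$. He divides $\R^p$ into regions on which $F$ is quadratic and bounds their number by $\binom{n}{p+1}2^p$; see also the exact algorithms in~\cite{Mount}. In his example only four of the ten regions contain a local minimum. This suggests the following question.

\begin{problem}\label{prob}
Find the largest number $W_p(n,k)$ of subsets satisfying the weak condition, and the largest number $S_p(n,k)$ of subsets satisfying the strong condition, over all non-degenerate data (Assumption~\ref{ass} below).
\end{problem}

Two neighbouring problems are understood. If $F$ is replaced by the single term $r^2_{(h)}$, as in least median of squares, then non-degenerate data have $\binom{k+p}{p}$ local minima, whatever $n$ is (Krivulin~\cite{Kr}; see also Clarkson~\cite{Cl}). If observations are trimmed at a fixed threshold, there are $O(n^p)$ candidate subsets~\cite{MGM}. For LTS itself we know of no earlier lower bounds of the kind proved here, and of no upper bound that distinguishes the two conditions by their order of growth.

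Throughout, $p$ is fixed, $n$ is large in terms of $p$, and $1\le k\le n/2$. Implied constants depend only on $p$, and on any other parameter declared to be fixed. We prove that
\begin{align*}
&W_p(n,k)=\Theta\big(n^{\min\{k,\lceil p/2\rceil\}}\big)&&\text{for fixed $k$ (Theorem~\ref{thm:weak})},\\
&\Omega(k^{p-1}n)\le S_p(n,k)\le O(k^{6p+3}n)&&\text{for all $k\ge2$ (Theorems~\ref{thm:main} and~\ref{thm:stronglow})}.
\end{align*}
So, for bounded $k$, the strong condition removes the dimension from the exponent of $n$. For $k$ proportional to $n$, Theorem~\ref{thm:large} shows that both numbers are at least $n^pe^{\Omega(\sqrt{\log n})}$.

Section~2 collects the basic properties of the two conditions. Section~3 proves the linear upper bound, and Section~4 contains the constructions.

\section{Objective function}

\subsection{Weak and strong subsets}

For an $h$-element set $I\subset\{1,\dots,n\}$ put
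\[
Q_I(\beta)=\sum_{i\in I}r_i^2(\beta),\qquad J(I)=\min_\beta Q_I(\beta),
\]
so that $F=\min_IQ_I$. We use three non-degeneracy conditions from~\cite{Kl}. For $h>p$ they hold on a dense set of data.

\begin{assump}\label{ass}
Any $h$ of the vectors $x_i$ span $\R^p$. Further, $x_i\neq0$ and $x_i\ne\pm x_j$ for $i\ne j$. Finally, $J(I)>0$ for all $I$.
\end{assump}

Each $Q_I$ then has a unique minimizer $\beta_I$.

\begin{definition}
The set $I$ is \emph{weak} if $r_j^2(\beta_I)<r_i^2(\beta_I)$ for all $j\in I$, $i\notin I$. It is \emph{strong} if $J(I)\le J(I-j+i)$ for all $j\in I$, $i\notin I$.
\end{definition}

The next statement is essentially contained in~\cite{HO,Kl}. We prove it in order to deal with ties.

\begin{assertion}\label{as:basic}
The map $I\mapsto\beta_I$ is a bijection between the weak sets and the local minima of $F$. Every strong set is weak.
\end{assertion}

\begin{proof}
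Let $j$ have the largest squared residual in $I$ at $\beta_I$, let $i\notin I$, and put $I'=I-j+i$. We cannot have both
\begin{equation}\label{eq:tie}
\beta_{I'}=\beta_I\quad\text{and}\quad r_i^2(\beta_I)=r_j^2(\beta_I).
\end{equation}
Indeed, the normal equations would give $r_i(\beta_I)x_i=r_j(\beta_I)x_j$. Since $J(I)>0$ implies $r_j(\beta_I)\ne0$, we would get $x_i=\pm x_j$.

If $I$ is weak, then $F=Q_I$ near $\beta_I$, and $\beta_I$ determines $I$. Conversely, let $\beta$ be a local minimum of $F$. Every $I$ with $Q_I(\beta)=F(\beta)$ has $\beta_I=\beta$, because $Q_I\ge F$ and $Q_I$ is convex. As \eqref{eq:tie} is impossible, such an $I$ is weak.

Finally, if $I$ is strong but not weak, we can choose $i\notin I$ with $r_i^2(\beta_I)\le r_j^2(\beta_I)$. Then $J(I)\le J(I')\le Q_{I'}(\beta_I)\le J(I)$, which gives~\eqref{eq:tie}.
\end{proof}

\begin{example}
Let $p=1$, $h=2$, $(y_1,y_2,y_3)=(0,2,5)$, and let the $x_i$ be distinct and close to $1$. Both $\{1,2\}$ and $\{2,3\}$ are weak. Their values of $J$ are close to $2$ and $4.5$, and only the first set is strong.
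\end{example}

\subsection{Weak subsets and $k$-sets}

A \emph{$j$-set} of a finite point set is a $j$-element subset that can be strictly separated from the rest by a hyperplane. Let $K(m)$ be the largest number of $j$-sets of $m$ points in $\R^{p+1}$, maximized also over $j$.

\begin{assertion}\label{as:kset}
$W_p(n,k)\le K(2n)$ and $W_p(n,k)=O(n^{\lceil p/2\rceil}k^{\lfloor p/2\rfloor+1})$.
\end{assertion}

\begin{proof}
If $I$ is weak, the points $\operatorname{sign}(r_i(\beta_I))(y_i,x_i)$, $i\notin I$, form a $k$-set of the $2n$ points $\pm(y_i,x_i)$, and this $k$-set determines $I$. By Clarkson and Shor~\cite{CS}, $m$ points in $\R^d$ have $O(m^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ $k$-sets.
\end{proof}

\section{Upper bound for the strong condition}

At a strong set, retained and trimmed residuals are separated by a gap that grows with the distance between the observations. Telgarsky and Vattani~\cite{TV} found a gap of a similar nature for Hartigan's clustering method. We first show, in an abstract setting, that such a gap leads to a linear count. Then we reduce regression data to that setting.

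\subsection{Rigid families}

\begin{definition}
Let $r_i(t)=e_i+g_i^Tt$, $i\in U$, be at most $n$ affine functions on $\R^p$. Let $\F$ be a family of subsets of $U$ of a common size at most $k$, equipped with pairwise distinct points $t_T\in\R^p$, $T\in\F$. We call $\F$ \emph{rigid} if
\begin{equation}\label{eq:M}
r_i(t_T)-r_j(t_T)\ge\tfrac14\|g_i-g_j\|^2\qquad(T\in\F,\ i\in T,\ j\in U\setminus T)
\end{equation}
and if all distinct $T,T'\in\F$ satisfy
\begin{equation}\label{eq:L}
\|t_T-t_{T'}\|\le2k\max\{\|g_i-g_j\| : i\in T\setminus T',\ j\in T'\setminus T\}.
\end{equation}
\end{definition}

We use the well-separated pair decomposition of Callahan and Kosaraju~\cite{CK}. For any $n$ points of $\R^p$ there are $O(n)$ pairs $\{A,A'\}$ of subsets, with $\diam A,\diam A'\le\dist(A,A')$, such that any two distinct points lie on opposite sides of some pair. Taking $B=A\cup A'$, we obtain $O(n)$ sets $B$ with this property:
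\begin{equation}\label{eq:wspd}
\text{any two points $g\ne g'$ lie in a common $B$ with }\diam B\le3\|g-g'\|.
\end{equation}

\begin{lemma}\label{lem:rigid}
A rigid family has $O(k^{5p+1}n)$ members.
\end{lemma}

\begin{proof}
We may assume $|\F|\ge2$.

\emph{Step 1: assigning a place and a scale.} For $T\in\F$ choose $T^*\in\F\setminus\{T\}$ minimizing $\rho_T=\|t_T-t_{T^*}\|$. Let $i_T\in T\setminus T^*$ and $j_T\in T^*\setminus T$ attain the maximum in~\eqref{eq:L}, and put $\Delta_T=\|g_{i_T}-g_{j_T}\|$. Then $0<\rho_T\le2k\Delta_T$. By~\eqref{eq:M}, the function $r_{i_T}-r_{j_T}$ is at least $\Delta_T^2/4$ at $t_T$ and at most $-\Delta_T^2/4$ at $t_{T^*}$. Its gradient has norm $\Delta_T$, so
\[
\rho_T\ge\Delta_T/2,\qquad r_{i_T}(t_T)-r_{j_T}(t_T)\le\Delta_T\rho_T\le2k\Delta_T^2.
\]
Apply~\eqref{eq:wspd} to the set of gradients, and assign $T$ to a set $B$ belonging to the pair $g_{i_T},g_{j_T}$. It suffices to prove that the family $\F_B$ assigned to one $B$ has $O(k^{5p+1})$ members.

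Put $\delta=\diam B$. Subtracting one linear function from all $r_i$ changes neither~\eqref{eq:M} nor~\eqref{eq:L}, so we may assume $0\in B$. For $T\in\F_B$ we have $\Delta_T\le\delta\le3\Delta_T$, and therefore
\begin{equation}\label{eq:scale}
\|g_{j_T}\|\le\delta,\qquad\rho_T\ge\delta/6,\qquad r_{i_T}(t_T)-r_{j_T}(t_T)\le2k\delta^2.
\end{equation}

\emph{Step 2: thinning.} In the manner of~\cite{CS}, mark each index of $U$ independently with probability $1/(2k)$. Keep $T\in\F_B$ if $j_T$ is marked and no element of $T$ is marked. This has probability at least $1/(4k)$. Hence there is $\G\subset\F_B$ with $|\G|\ge|\F_B|/(4k)$ such that $j_{T'}\notin T$ for all $T,T'\in\G$.

\emph{Step 3: a bounded vector that almost determines $t_T$.} Put $\lambda=512k^2$ and
\[
\Sigma(T)=\sum_{u\in T}\frac{g_u}{\max\{\|g_u\|,\lambda\delta\}},\qquad\text{so that }\|\Sigma(T)\|\le k.
\]
We claim that for $T,T'\in\G$
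\begin{equation}\label{eq:claim}
d:=\|t_T-t_{T'}\|\ge4k\lambda\delta\quad\Longrightarrow\quad\|\Sigma(T)-\Sigma(T')\|\ge\frac1{128k}.
\end{equation}
Let $\theta=(t_T-t_{T'})/d$. Take $u\in T\setminus T'$ and write $j=j_{T'}$. Since $j\notin T$, inequality~\eqref{eq:M} gives
\[
r_u(t_T)-r_j(t_T)\ge\tfrac14\|g_u-g_j\|^2.
\]
Since $u\notin T'$, inequalities~\eqref{eq:M} and~\eqref{eq:scale} give
\[
r_u(t_{T'})-r_j(t_{T'})\le r_{i_{T'}}(t_{T'})-r_j(t_{T'})\le2k\delta^2.
\]
Subtracting, we get $d\,(g_u-g_j)^T\theta\ge\frac14\|g_u-g_j\|^2-2k\delta^2$. As $\|g_j\|\le\delta$ and $d\ge2k\delta$,
\begin{equation}\label{eq:dir}
g_u^T\theta\ge\frac{(\|g_u\|-\delta)_+^2}{4d}-2\delta.
\end{equation}
By symmetry, \eqref{eq:dir} holds for $u\in T'\setminus T$ with $-\theta$ in place of $\theta$. Divide each of these at most $2k$ inequalities by $\max\{\|g_u\|,\lambda\delta\}$ and add them:
\[
(\Sigma(T)-\Sigma(T'))^T\theta\ \ge\sum_{u\in T\triangle T'}\frac{(\|g_u\|-\delta)_+^2}{4d\max\{\|g_u\|,\lambda\delta\}}-\frac{4k}\lambda.
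\]
By~\eqref{eq:L}, some $u\in T\triangle T'$ has $\|g_u\|\ge d/(4k)\ge\lambda\delta\ge2\delta$. Its term is at least $\|g_u\|/(16d)\ge1/(64k)$. Since $4k/\lambda=1/(128k)$, this proves~\eqref{eq:claim}.

\emph{Step 4: packing.} Divide the ball of radius $k$ into $O(k^{2p})$ parts of diameter less than $1/(128k)$. Consider the sets $T\in\G$ with $\Sigma(T)$ in one part. The mutual distances of their points $t_T$ are less than $2048k^3\delta$ by~\eqref{eq:claim} and at least $\delta/6$ by~\eqref{eq:scale}. Comparing volumes, there are $O(k^{3p})$ such sets. Thus $|\G|=O(k^{5p})$ and $|\F_B|=O(k^{5p+1})$.
\end{proof}

\subsection{Normalization of the data}

Regression data present two obstacles. Trimming an observation of high leverage changes the natural metric on $\R^p$, and the trimmed residuals may have very different sizes. The next lemma removes both. Its first step peels off layers of extreme observations, an idea used for shape fitting with outliers in~\cite{AHY}.

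\begin{lemma}\label{lem:classes}
Under Assumption~\ref{ass}, the strong sets can be divided into $O(k^{p+2})$ classes, each of which is a singleton or is in bijection with a rigid family.
\end{lemma}

\begin{proof}
\emph{Step 1: leverage.} Choose successively $(9p+1)k$ disjoint layers of observations. Each layer is a basis of largest volume, among the vectors $x_i$ not used before, of the span of these vectors. It is empty if none are left. Let $Z$ be the union of the layers, so $|Z|=O(k)$.

If $i\notin Z$, then by Cramer's rule $x_i$ is a combination of the vectors of any one layer with coefficients in $[-1,1]$. By the Cauchy--Schwarz inequality, $(x_i^Tv)^2$ is at most $p$ times the sum of $(x_j^Tv)^2$ over that layer. Every $h$-element set $I$ contains at least $9pk$ whole layers. Hence
\begin{equation}\label{eq:lev}
(x_i^Tv)^2\le\frac1{9k}\sum_{j\in I}(x_j^Tv)^2\qquad(i\notin Z,\ v\in\R^p).
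\end{equation}

\emph{Step 2: the classes.} A strong set $I$ is weak, so $Z\setminus I=\{i\in Z:|r_i(\beta)|>\tau\}$ for some $(\beta,\tau)$ lying on none of the $2|Z|$ hyperplanes $\tau=\pm r_i(\beta)$, $i\in Z$. These hyperplanes cut $\R^{p+1}$ into $O(k^{p+1})$ regions. So there are $O(k^{p+1})$ possible sets $Z'=Z\setminus I$.

Fix $Z'$ and put $D_0=\{1,\dots,n\}\setminus Z'$. While $|D_l|>h$ and $D_l\not\subset Z$, obtain $D_{l+1}$ from $D_l$ by deleting the element of $D_l\setminus Z$ with the largest absolute residual at the OLS fit to $D_l$. Ties are broken by index. This sequence depends only on $Z'$ and has at most $k+1$ terms. We classify $I$ by $Z'$ and by the last term $D$ containing $I$. This gives $O(k^{p+2})$ classes.

Fix a nonempty class. If $|D|=h$, it is a singleton. Otherwise encode its members by the nonempty sets $T=D\setminus I\subset D\setminus Z$, and call the resulting family $\F$. The sequence continues after $D$, and the element $a$ deleted from $D$ belongs to every $I$ of the class.

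\emph{Step 3: coordinates.} Replace $\beta$ by an affine coordinate $t$ in which $\sum_{i\in D}r_i^2=\text{const}+\|t\|^2$. Changing the signs of some residuals, write $r_i(t)=e_i+g_i^Tt$ with $e_i\ge0$. By~\eqref{eq:lev} and the choice of $a$,
\[
\|g_i\|\le\gamma:=(9k)^{-1/2},\qquad e_i\le e_a\qquad(i\in D\setminus Z).
\]
We have $Q_I=\text{const}+\|t\|^2-\sum_{i\in T}r_i^2$. Its minimizer $t_T$ is the unique solution of
\begin{equation}\label{eq:normal}
t_T=\sum_{i\in T}r_i(t_T)\,g_i,
\end{equation}
and comparison of the quadratic parts gives
\begin{equation}\label{eq:curv}
Q_I(t)-J(I)\le\|t-t_T\|^2.
\end{equation}
The points $t_T$ are distinct by Assertion~\ref{as:basic}. If $e_a=0$, then $t_T=0$ and the residuals in $T$ vanish, which is impossible for a weak set. Dividing $t$ and all residuals by $e_a$ leaves the $g_i$ unchanged, so we may assume $e_a=1$.

Now~\eqref{eq:normal} gives $\gamma\|t_T\|\le\frac19(1+\gamma\|t_T\|)$, that is, $\gamma\|t_T\|\le\frac18$. So $|r_i(t_T)-e_i|\le\frac18$ for all $i\in D\setminus Z$. If $i\in T$, then $|r_i(t_T)|>|r_a(t_T)|\ge\frac78$, and hence $e_i>\frac34$. With $U=\bigcup_{T\in\F}T$ we conclude that
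\begin{equation}\label{eq:size}
\tfrac58\le r_i(t_T)\le\tfrac98\qquad\text{for all }i\in U,\ T\in\F.
\end{equation}

\emph{Step 4: proof of~\eqref{eq:M}.} Let $i\in T$ and $j\in U\setminus T$, so $i\notin I$ and $j\in I$. Since $I$ is strong, $Q_I+r_i^2-r_j^2\ge J(I)$ everywhere. By~\eqref{eq:curv},
\[
r_j^2(t)-r_i^2(t)\le\|t-t_T\|^2\qquad\text{for all }t.
\]
Take $t=t_T+\frac12(g_j-g_i)$. By~\eqref{eq:size}, $r_i(t)+r_j(t)\ge\frac54-\frac12\gamma^2>1$. Therefore $r_j(t)-r_i(t)\le\frac14\|g_i-g_j\|^2$. The left-hand side equals $r_j(t_T)-r_i(t_T)+\frac12\|g_i-g_j\|^2$, and~\eqref{eq:M} follows.

\emph{Step 5: proof of~\eqref{eq:L}.} Write $t=t_T$, $t'=t_{T'}$, and let $\pi:T\to T'$ be a bijection fixing $T\cap T'$ pointwise. By~\eqref{eq:M}, the function $r_i-r_{\pi(i)}$ is nonnegative at $t$ and nonpositive at $t'$. So it vanishes somewhere on the segment between them, and consequently $|r_i(t)-r_{\pi(i)}(t')|\le\gamma\|t-t'\|$. By~\eqref{eq:normal},
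\[
t-t'=\sum_{i\in T}\Big(r_i(t)\,(g_i-g_{\pi(i)})+\big(r_i(t)-r_{\pi(i)}(t')\big)g_{\pi(i)}\Big).
\]
If $\Delta$ is the maximum in~\eqref{eq:L}, this gives $\|t-t'\|\le\frac98k\Delta+\frac19\|t-t'\|$. Hence $\|t-t'\|\le2k\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
$S_p(n,k)=O(k^{6p+3}n)$. In particular, data satisfying Assumption~\ref{ass} have $O(k^{6p+3}n)$ distinct LTS estimates.
\end{theorem}

\begin{proof}
Multiply the bounds of Lemmas~\ref{lem:rigid} and~\ref{lem:classes}. Every LTS estimate is $\beta_I$ for a set $I$ minimizing $J$, and such a set is strong.
\end{proof}

\section{Lower bounds}

\subsection{Linearized models}

When the competing residuals are nearly equal and nonzero, their squares behave like affine functions. We carry out all constructions in this limit.

\begin{definition}
A \emph{model} consists of finitely many affine functions $f_i$ and a strictly convex quadratic polynomial $\Phi$ on a Euclidean space. For a set $T$ of indices, let $\Psi(T)$ be the minimum of $\Phi-\sum_{i\in T}f_i$, and let $\xi_T$ be its minimizer. The set $T$ is \emph{weakly stable} if $f_i(\xi_T)>f_j(\xi_T)$ for all $i\in T$, $j\notin T$. It is \emph{strongly stable} if $\Psi(T-i+j)>\Psi(T)$ for all such $i,j$.
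\end{definition}

The next lemma turns models into data. It allows several models, placed at different points, to share observations.

\begin{lemma}\label{lem:real}
Let $\ell_1,\dots,\ell_{n_0}$ be affine functions on $\R^p$ with gradients $g_i$, and let $f_i(\xi)=g_i^T\xi+b_i$ with $b_i\in\R$. Let $V\subset\R^p$ consist of $N\ge1$ points. For each $v\in V$, let $\tau_v$ be a number such that $\ell_i(v)>\tau_v$ for exactly $\kappa_0$ indices. Let $\M_v$ be a model formed by the $f_i$ with $\ell_i(v)=\tau_v$ and by some $\Phi_v$. Suppose that
\[
k\ge\kappa_0+\kappa+2p(N-1),\qquad h\ge n_0+2p.
\]
Then $W_p(n,k)$ is at least the total number of weakly stable sets of size $\kappa$ in the models $\M_v$. The same holds for $S_p(n,k)$ and strongly stable sets.
\end{lemma}

Any single model on $\R^p$ with $n_0$ functions is covered: take $V=\{0\}$, linear $\ell_i$ and $\tau_0=0$. The conditions then read $k\ge\kappa$ and $h\ge n_0+2p$.

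\begin{proof}
Adding a common constant, assume that all $\ell_i(v)$ and $\tau_v$ are positive. By completing squares, find affine functions $\phi_{v,1},\dots,\phi_{v,p}$ with independent gradients and a constant $c_v$ such that
\[
\sum_{s=1}^p\phi_{v,s}^2=\tau_v\Phi_v-\sum_{i:\,\ell_i(v)\le\tau_v}\ell_i(v)f_i+c_v.
\]
This identity survives orthogonal transformations of the vector $(\phi_{v,s})_s$. After a generic one, no $\nabla\phi_{v,s}$ is orthogonal to $v'-v$ for any $v'\in V\setminus\{v\}$.

Every affine function of $\beta$ is the residual of some observation. For small $\eps>0$ we take the following residuals:
\begin{itemize}
\item the \emph{main} residuals $\ell_i(\beta)+\eps b_i$;
\item for each $v$, two copies of each $\sqrt\eps\,\phi_{v,s}((\beta-v)/\eps)$, called the \emph{anchors} of $v$;
\item constant residuals, equal either to $0$ or to a number $L>\max_v\tau_v$.
\end{itemize}
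Let $T$ be a set of size $\kappa$ in $\M_v$. Let $I=I(v,T)$ consist of the anchors of $v$, the zero residuals, and the main observations $i\notin T$ with $\ell_i(v)\le\tau_v$. By the hypothesis on $k$ and $h$, the numbers of constant residuals can be chosen so that all these sets have $h$ elements and their complements have $k$ elements. Distinct pairs $(v,T)$ give distinct sets.

At $\beta=v+\eps\xi$ the $i$-th main residual is $\ell_i(v)+\eps f_i(\xi)$. So, with $C_v$ independent of $T$ and $\eps$,
\[
Q_I=C_v+2\eps c_v+2\eps\tau_v\Big(\Phi_v-\sum_{i\in T}f_i\Big)+\eps^2\sum_{i\in I\text{ main}}f_i^2.
\]
It follows that, as $\eps\to0$,
\begin{equation}\label{eq:exp}
\beta_I=v+\eps\xi_T+o(\eps),\qquad J(I)=C_v+2\eps c_v+2\eps\tau_v\Psi(T)+o(\eps).
\end{equation}

For an observation $u$ let $\mu_u=\lim_{\eps\to0}|r_u(\beta_I)|$. This is $\ell_u(v)$ for a main observation, $0$ for an anchor of $v$, $\infty$ for any other anchor, and $0$ or $L$ for a constant residual. Except for the anchors of $v$, the limit is the same along any points tending to $v$. Also $C_v=\sum_{u\in I}\mu_u^2$.

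Take $u\in I$ and $u'\notin I$, and put $I'=I-u+u'$. We want to show that, for small $\eps$,
\[
|r_u(\beta_I)|<|r_{u'}(\beta_I)|\ \text{ if $T$ is weakly stable},\qquad J(I)<J(I')\ \text{ if $T$ is strongly stable}.
\]
If both $u$ and $u'$ belong to $\M_v$, this follows from~\eqref{eq:exp}. Otherwise $\mu_u<\mu_{u'}$, which gives the first inequality. For the second, note that $I'$ still contains a copy of every anchor of $v$. Hence $\beta_{I'}\to v$ along any sequence $\eps\to0$ on which $J(I')$ is bounded. Therefore
\[
\liminf J(I')\ge C_v-\mu_u^2+\mu_{u'}^2>C_v=\lim J(I).
\]

Fix a sufficiently small $\eps$. We have obtained finitely many strict inequalities, and they involve only subsets of rank $p$. They survive a small perturbation of the data that ensures Assumption~\ref{ass}.
\end{proof}

\subsection{Weak condition}

We arrange the observations in groups and trim one from each group. Multipartite constructions of this type go back to Lenz. Edelsbrunner and Pach~\cite{EP} use them to reach the same exponents for Betti numbers of \v Cech complexes. Here the OLS fit itself must bring the largest residuals of all groups to one level.

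\begin{theorem}\label{thm:weak}
Let $q=\min\{k,\lceil p/2\rceil\}$. Then $W_p(n,k)=\Omega(n^q)$. For fixed $k$ we have $W_p(n,k)=\Theta(n^q)$.
\end{theorem}

\begin{proof}
The upper bound follows from Assertion~\ref{as:kset} and $W_p(n,k)\le\binom nk$.

Put $M=\lfloor(h-2p)/q\rfloor$ and $\eta=1/(3M^4)$. Write the points of a $p$-dimensional space as $(s,u,z)$, where $s\in\R^q$, $z\in\R^{p-2q+1}$, and $u\in\R^q$ has coordinate sum zero. Consider the model
\[
\Phi=\|s\|^2+\frac\eta2\|u\|^2+\|z\|^2,\qquad f_{l,a}=(1-\eta a^2)u_l+2as_l-a^2,
\]
with integers $1\le l\le q$ and $1\le a\le M$. Let $T=\{(1,a_1),\dots,(q,a_q)\}$, and let $A$ be the mean of the numbers $a_l^2$. Since $\sum u_l=0$,
\[
\Phi-\sum_Tf_{l,a}=\sum_l(s_l-a_l)^2+\frac\eta2\|u\|^2+\eta\sum_la_l^2u_l+\|z\|^2.
\]
The minimizer is $s_l=a_l$, $u_l=A-a_l^2$, $z=0$. There $f_{l,a}$ differs from $A-(a-a_l)^2$ by at most $\eta M^4=\frac13$. So all $M^q$ such sets are weakly stable, and Lemma~\ref{lem:real} applies.
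\end{proof}

\begin{corollary}
If $p\ge3$, then $S_p(n,k)/W_p(n,k)\to0$ as $n\to\infty$, uniformly for $2\le k\le n^{1/28}$.
\end{corollary}

\begin{proof}
For $k<\lceil p/2\rceil$ the ratio is $O(1/n)$. Otherwise use $1+(6p+3)/28<\lceil p/2\rceil$.
\end{proof}

\subsection{Strong condition}

Consider a model with $\Phi=\|\xi\|^2$ and $f_i=g_i^T\xi+b_i$. Then $\xi_T=\frac12\sum_Tg_i$ and $\Psi(T)=-\sum_Tb_i-\|\xi_T\|^2$. Expanding the square shows that $T$ is strongly stable exactly when
\begin{equation}\label{eq:crit}
f_i(\xi_T)-f_j(\xi_T)>\tfrac14\|g_i-g_j\|^2\qquad(i\in T,\ j\notin T).
\end{equation}

For integers $d,a\ge0$, define the \emph{simplex model} on the space $\{\xi\in\R^{d+1}:\xi_0+\dots+\xi_d=0\}$. It has $\Phi=\|\xi\|^2$ and two copies of each function
\[
f_{l,s}=\xi_l+\frac a{d+1}+\frac12-s\qquad(l=0,\dots,d,\ s=1,\dots,a).
\]
For nonnegative integers $c_0,\dots,c_d$ with sum $a$, let $T_c$ consist of both copies of all $f_{l,s}$ with $s\le c_l$.

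\begin{lemma}\label{lem:simplex}
The $\binom{a+d}d$ sets $T_c$ have size $2a$ and are strongly stable. At $\xi_{T_c}$, the functions in $T_c$ are at least $\frac12$ and the others are at most $-\frac12$.
\end{lemma}

\begin{proof}
The gradients are the projections of the coordinate vectors. Their norms are less than $1$ and their mutual squared distances are at most $2$. The $l$-th coordinate of $\xi_{T_c}$ is $c_l-a/(d+1)$, so $f_{l,s}(\xi_{T_c})=c_l-s+\frac12$. This gives the stated values and~\eqref{eq:crit}.
\end{proof}

\begin{theorem}\label{thm:stronglow}
For $k\ge2$ we have $S_p(n,k)=\Omega(k^{p-1}n)$.
\end{theorem}

\begin{proof}
Take the simplex model with $d=p-1$ and $a=\lfloor(k-2)/(4p)\rfloor$. Add an orthogonal coordinate $\zeta$, and add $\zeta^2$ to $\Phi$. For each of $M=\lfloor h/4\rfloor-p$ distinct numbers $\sigma\in[0,\frac12]$, add two copies of $f_\sigma=\sigma\zeta-\sigma^2/2$.

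Let $T$ consist of some $T_c$ and both copies of some $f_{\sigma_0}$. At its minimizer $\zeta=\sigma_0$, so $f_\sigma=\frac12\sigma_0^2-\frac12(\sigma-\sigma_0)^2$. Thus~\eqref{eq:crit} holds for two new functions. For two old functions it holds by Lemma~\ref{lem:simplex}. Since $f_\sigma\le\frac18$ and $f_{\sigma_0}\ge0$, for an old and a new function the left-hand side of~\eqref{eq:crit} is at least $\frac38$. The right-hand side is less than $\frac14(1+\frac14)=\frac5{16}$.

We obtain $M\binom{a+p-1}{p-1}=\Omega(k^{p-1}n)$ strongly stable sets of size $2a+2\le k$. The model has $2pa+2M\le h-2p$ functions, so Lemma~\ref{lem:real} applies.
\end{proof}

\subsection{Trimming a fixed proportion}

For large $k$ the bound of Theorem~\ref{thm:stronglow} is not sharp. Put $E(m)=K(m)/m^p$. T\'oth~\cite{Toth} proved that $E(m)\ge e^{\Omega(\sqrt{\log m})}$, and the $k$-set conjecture in $\R^{p+1}$ is the statement $E(m)=m^{o(1)}$. Below we replace each point of an extremal configuration by a short arithmetic progression, a device also used in~\cite{Toth}.

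\begin{theorem}\label{thm:large}
Fix $0<\alpha\le\frac12$ and let $k=\lfloor\alpha n\rfloor$, $m=\lfloor k^{1/(p+2)}\rfloor$. As $n\to\infty$,
\[
\Omega\big(n^pE(m)\big)\le S_p(n,k)\le W_p(n,k)\le2^pn^pE(2n).
\]
Hence $S_p(n,k)\ge n^pe^{\Omega(\sqrt{\log n})}$. Each of the statements $S_p(n,k)=n^{p+o(1)}$ and $W_p(n,k)=n^{p+o(1)}$ is equivalent to the $k$-set conjecture in $\R^{p+1}$.
\end{theorem}

\begin{proof}
The last two inequalities follow from Assertions~\ref{as:basic} and~\ref{as:kset}. The consequences follow from the display, since $m$ runs through all large integers and $n=\Theta(m^{p+2})$. It remains to prove the first inequality.

Take $m$ points of $\R^{p+1}$ with $K(m)$ $j$-sets. After a small perturbation they are in general position. For a given $j$-set, the affine functions that are nonnegative on it and nonpositive on the other points form a pointed cone. An extreme ray of this cone gives an oriented hyperplane through $p+1$ of the points, with between $j-p-1$ and $j$ points strictly on its positive side. Each such hyperplane arises from at most $2^{p+1}$ of the $j$-sets.

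So for some $j'$ there are $\Omega(K(m))$ such hyperplanes with exactly $j'$ points on the positive side. Choose the vertical direction so that none of them is vertical and at least half have the positive side up. Keep these, and let $N$ be their number. Then $\Omega(K(m))\le N\le m^{p+1}=o(k)$.

Write the points as $(g_i,z_i)\in\R^p\times\R$ and put $\ell_i(\beta)=z_i+g_i^T\beta$. Each kept hyperplane has an equation $z+g^Tv=\tau_v$. Exactly $j'$ of the values $\ell_i(v)$ exceed $\tau_v$. Exactly $p+1$ equal $\tau_v$, and the corresponding $g_i$ are affinely independent. The $N$ points $v$ are distinct, because $\tau_v$ is the $(j'+1)$-th largest of the $\ell_i(v)$.

Let $a=\lfloor k/(4m)\rfloor$. Repeat each $\ell_i$ $2a$ times, using each offset $b=-1,\dots,-a$ twice. Given $v$, number the $p+1$ tied gradients as $g_0,\dots,g_p$, let $\bar g$ be their mean, and put
\[
\Phi_v(\xi)=\sum_{l=0}^p\big((g_l-\bar g)^T\xi\big)^2+2a\,\bar g^T\xi.
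\]
The numbers $(g_l-\bar g)^T\xi$ identify $\R^p$ with the space of the simplex model with $d=p$. For $|T|=2a$, the function $\Phi_v-\sum_Tf_i$ agrees with its counterpart in that model, up to a constant independent of $T$. By Lemma~\ref{lem:simplex}, each $\M_v$ has at least $\binom{a+p}p$ strongly stable sets of size $\kappa=2a$.

Here $\kappa_0=2aj'$, so $\kappa_0+\kappa\le n_0=2am\le k/2$. Also $2pN\le k/2$ for large $n$, and $h\ge k$. Lemma~\ref{lem:real} therefore gives
\[
S_p(n,k)\ge N\binom{a+p}p=\Omega\big(K(m)(k/m)^p\big)=\Omega\big(n^pE(m)\big).\qedhere
\]
\end{proof}

\subsection{Assumptions and the intercept}

Theorem~\ref{thm:main} needs some non-degeneracy: if all observations coincide, every subset is strong. Assumption~\ref{ass} allows an intercept when $p\ge2$, so our upper bounds cover that case. The data constructed above have no intercept.

The gap between the two conditions nevertheless persists with an intercept. Take data with $p-1$ coefficients and replace each observation $(y,x)$ by $(y,(1,x))$ and $(-y,(1,-x))$. A doubled subset has OLS intercept zero and the same slopes as the original subset, so weak sets remain weak. They also survive a small perturbation of the responses and of the non-constant columns that ensures Assumption~\ref{ass}. For even $n$ and $k$, Theorem~\ref{thm:weak} thus gives data with an intercept and $\Omega(n^{\min\{k/2,\lfloor p/2\rfloor\}})$ local minima. This is at least quadratic in $n$ when $p,k\ge4$.

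\section*{Conclusion}

With a bounded number of trimmed observations, the LTS objective function can have as many as order $n^{\lceil p/2\rceil}$ local minima, and all but $O(n)$ of them can be improved by a single swap. When a fixed proportion is trimmed, more than order $n^p$ of them can resist every swap.

We have not determined the best exponent of $k$ in Theorem~\ref{thm:main}; it lies between $p-1$ and $6p+3$. We also do not know whether the lower bound of Theorem~\ref{thm:large} holds for models with an intercept and $p\ge3$.

\end{document}
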